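# A bound on the moment generating function of a sum of dependent vectors in an arbitrary norm, with the optimal power of the dimension

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Let $\{x_i\}$ be an arbitrary sequence of random vectors in $\mathbb R^d$, and let $\{y_i\}$ be a conditionally independent sequence tangent to it. We prove that for every norm on $\mathbb R^d$ and all $\lambda>0$,

$$(*)\qquad \mathrm E\exp\Big(\lambda\Big\|\sum_{i=1}^n x_i\Big\|\Big)\le\sqrt{\mathrm E\exp\Big(2D\lambda\Big\|\sum_{i=1}^n y_i\Big\|\Big)},\qquad D=C\,d^{1/3}\log(ed),$$

where $C$ is an absolute constant. The same $D$ serves in the $L_q$ decoupling inequality for all $1\le q<\infty$. Comparison with a Euclidean norm gives only $\sqrt d$. The exponent $1/3$ is optimal, both in $(*)$ and in $L_q$ for each fixed $q$. For a suitable norm, a design for sampling without replacement from a population of zero-one vectors requires a constant of order at least $(d/\log d)^{1/3}$.

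*Key words:* Decoupling, tangent sequences, moment generating function, finite dimensional normed spaces, matrix geometric mean, sampling without replacement.

*A.M.S. Classification:* 60 E 15, 60 G 42, 60 B 11, 46 B 09.

## 0. INTRODUCTION

This paper determines, up to logarithmic factors, how much larger a sum of dependent vectors can be than its decoupled version when nothing is known about the norm except the dimension $d$ of the space. The answer is $d^{1/3}$.

De la Peña [9] proved that for arbitrary real variables $\{x_i\}$ with decoupled version $\{y_i\}$,

$$\mathrm E\exp\Big(\lambda\sum x_i\Big)\le\sqrt{\mathrm E\exp\Big(2\lambda\sum y_i\Big)}.\tag{0.1}$$

He proposed conditionally independent sampling as a substitute for sampling without replacement, and he generated further inequalities by integrating (0.1) in $\lambda$. A Gaussian integration gave a dimension-free inequality for vectors in $l_2$ ([9], Theorem 5). That argument is special to the Euclidean norm. A statement that holds uniformly over a family of linear statistics involves a general norm, and we ask what replaces (0.1) in that case.

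Previous work on vector-valued decoupling has mostly concerned particular spaces or particular forms of dependence. Hitczenko [14] proved the real $L_q$ inequality with a constant independent of $q$, and Cox and Veraar [8] extended this to Hilbert spaces. Decoupling holds in UMD spaces (McConnell [20]) and in $L_1$, and it fails in $c_0$ (Garling [11]); see [8] for an account. Cox and Geiss [7] found the order $\sqrt{\log d}$ for dyadic martingales in $l_\infty^d$. For randomly stopped sums of independent vectors, Klass [16] obtained constants that do not depend on the space. The related adaptivity gap of stochastic probing, where each step reveals one coordinate, is polylogarithmic for monotone norms (Li, Liu and Zhang [19]; see Rubinstein and Singla [21] for lower bounds).

For arbitrary sequences and arbitrary norms, the best bound on first moments that we know of is $C\sqrt d$. It follows from the Hilbert space case and John's theorem [15]. We improve it to $Cd^{1/3}\log(ed)$, and we show that the exponent cannot be lowered, even for non-negative vectors and monotone norms.

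The exponent arises as follows. Regard $e^{t(z)}$ as a function of the functional $t$ in the dual unit ball. Its term of degree $j$ lies in a space of dimension about $d^j/j!$. Applying John's theorem in each degree gives a Hilbert norm in which this function, for $\|z\|\le1$, has size roughly

$$\sum_j d^{j/2}/(j!)^{3/2}\le\exp\big(\tfrac32d^{1/3}\big).$$

The main work is to show that decoupling costs little more than the *logarithm* of this size. For that purpose we replace scalar mixtures of exponentials, as used in [9] and [10], by a process of pairs of positive definite matrices. It is driven partly by $\{x_i\}$ and partly, through geometric means, by $\{y_i\}$.

Several of the tools are borrowed. Improving on John's theorem by passing to polynomials is an idea found in Barvinok [3] and in Latała and Nayar [18]. Trace supermartingales are familiar from matrix concentration (Tropp [22]). The use of exterior powers with geometric means follows Ando and Hiai [1], and the passage from tails to moments is Burkholder's good-lambda method [6]. Trees appear in the lower bounds of [11] and [12]; we compress such a tree into few dimensions with a random code.

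## 1. DEFINITIONS AND EXAMPLES

Let $x_1,\dots,x_n$ be random vectors in $\mathbb R^d$, adapted to $\sigma$-fields $\mathcal F_0\subset\dots\subset\mathcal F_n$. Let $\nu_i$ be a regular conditional law of $x_i$ given $\mathcal F_{i-1}$.

DEFINITION 1. – *A* decoupled version *of $\{x_i\}$ is a sequence $\{y_i\}$, on an extension of the probability space, whose conditional law given $\mathcal G=\mathcal F_n$ is $\nu_1\otimes\dots\otimes\nu_n$.*

Every conditionally independent tangent sequence in the sense of [17] and [9] has the law $\mathrm E(\nu_1\otimes\dots\otimes\nu_n)$. Hence Theorems 1 A and 1 B below apply to all such sequences.

Put $\mathcal F_i'=\sigma(\mathcal F_i,y_1,\dots,y_i)$. The conditional law of $(y_1,\dots,y_i)$ given $\mathcal G$ is $\mathcal F_{i-1}$-measurable, and therefore

$$\mathcal L\big((x_i,y_i)\mid\mathcal F_{i-1}'\big)=\nu_i\otimes\nu_i.\tag{1.1}$$

DEFINITION 2. – *We call $\{x_i\}$* conditionally symmetric *if each $\nu_i$ is almost surely symmetric.*

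*Example* 1. – Let $x_i=f_i(z_1,\dots,z_i)$ with $\{z_i\}$ independent, and let $\{\tilde z_i\}$ be an independent copy of $\{z_i\}$. Relative to the filtration of the $z_i$, a decoupled version is $y_i=f_i(z_1,\dots,z_{i-1},\tilde z_i)$.

*Example* 2. – In a *sequential design*, units $u_1,\dots,u_n$ are drawn from a finite population, and the law of $u_i$ may depend in any way on $u_1,\dots,u_{i-1}$. At each stage make a second, independent draw $u_i'$ from the same law, and let it have no influence on later stages. If unit $u$ carries a vector $v_u$, then $\{v_{u_i'}\}$ is a decoupled version of $\{v_{u_i}\}$. For simple random sampling without replacement, $\{u_i'\}$ is the conditionally independent sample of [9].

Throughout, $\|\cdot\|$ is a norm on $\mathbb R^d$, $\|\cdot\|_*$ is its dual norm, and

$$S=\sum_{i=1}^nx_i,\qquad S'=\sum_{i=1}^ny_i,\qquad \|\xi\|_q=(\mathrm E\|\xi\|^q)^{1/q},\qquad L=\log(ed).$$

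The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

## 2. MAIN INEQUALITIES

The main result has a moment form and an exponential form.

THEOREM 1 A. – *There is an absolute constant $C$ with the following property. Put $D=Cd^{1/3}\log(ed)$. For every norm on $\mathbb R^d$, every adapted sequence $\{x_i\}$ with decoupled version $\{y_i\}$, and all $1\le q<\infty$,*

$$\Big\|\sum_{i=1}^nx_i\Big\|_q\le D\,\Big\|\sum_{i=1}^ny_i\Big\|_q.\tag{2.1}$$

THEOREM 1 B. – *With the same assumptions and the same $D$, for all $\lambda>0$,*

$$\mathrm E\exp\Big(\lambda\Big\|\sum_{i=1}^nx_i\Big\|^q\Big)\le\sqrt{\mathrm E\exp\Big(2\lambda D^q\Big\|\sum_{i=1}^ny_i\Big\|^q\Big)}.\tag{2.2}$$

The case $q=1$ of (2.2) is $(*)$. The case $q=2$ is the counterpart, for general norms, of Theorem 5 of [9].

Both theorems rest on the next inequality, which is proved in Section 3. For $u\ge0$ put

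$$\Lambda(u)=2+8u+5d^{1/3}u^{2/3}.$$

This function is increasing and concave.

THEOREM 2. – *Let $\{x_i\}$ be a martingale difference sequence in $\mathbb R^d$ with $\|x_i\|\le1$. Define the random variables*

$$W=\mathrm E(\|S'\|\mid\mathcal G),\qquad \sigma^2=\sup_{\|t\|_*\le1}\sum_{i=1}^n\mathrm E\big(t(x_i)^2\mid\mathcal F_{i-1}\big).$$

*Then*

$$\mathrm E\exp\Big\{\frac{\|S\|}{600}-\frac{\sigma^2}2-2L\,\Lambda(W)\Big\}\le1.\tag{2.3}$$

COROLLARY 1. – *If in addition $W\le1$ almost surely, then for all $r>0$,*

$$\mathrm P(\|S\|>r)\le\exp\big(32Ld^{1/3}-r/600\big).$$

*Proof.* – Fix $t$ with $\|t\|_*\le1$ and condition on $\mathcal G$. Then $Y=t(S')$ is a sum of independent centered variables bounded by $1$, and $\mathrm E|Y|\le1$. Its variance $v$ satisfies, by Hölder's inequality,

$$v^3\le(\mathrm E|Y|)^2\,\mathrm EY^4\le3v^2+v.$$

Thus $v\le4$, and so $\sigma^2\le4$. Also $\Lambda(1)\le15d^{1/3}$. Now apply Markov's inequality to (2.3). ∎

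*Proof of Theorem* 1 A. – We may assume that $\|S'\|_q<\infty$.

*Step* 1. Suppose that $\{x_i\}$ is conditionally symmetric. Write

$$S_i=x_1+\dots+x_i,\qquad S^*=\max_i\|S_i\|,\qquad x^*=\max_i\|x_i\|,\qquad y^*=\max_i\|y_i\|.$$

The variables $W_i=\mathrm E(\|y_1+\dots+y_i\|\mid\mathcal G)$ are $\mathcal F_{i-1}$-measurable and increase to $W=W_n$.

By (1.1) the sequences $\{\|x_i\|\}$ and $\{\|y_i\|\}$ are tangent, so $\mathrm P(x^*>u)\le2\mathrm P(y^*>u)$ ([13]; see also Lemma 1 of [9]). Lévy's inequality, applied given $\mathcal G$, yields $\mathrm P(y^*>u)\le2\mathrm P(\|S'\|>u)$. Since $\|W\|_q\le\|S'\|_q$, we get

$$\|x^*\vee W\|_q\le5\|S'\|_q.\tag{2.4}$$

In particular $\|S^*\|_q<\infty$.

Let $r=600(32Ld^{1/3}+q+1)$. Fix $u>0$ and put $a=u/(r+1)$. Let $\tau$ and $\tau'$ be the first times that $\|S_i\|$ exceeds $u$ and $2u$ respectively, with value $\infty$ if there is no such time. Define

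$$\bar x_i=a^{-1}x_i\,1(\|x_i\|\le a)\,1(\tau<i\le\tau',\ W_i\le a).$$

The last indicator is $\mathcal F_{i-1}$-measurable. Hence $\{\bar x_i\}$ is conditionally symmetric and bounded by $1$. A decoupled version $\{\bar y_i\}$ is obtained by replacing $x_i1(\|x_i\|\le a)$ with $y_i1(\|y_i\|\le a)$.

Let $m$ be the last index with $W_m\le a$, where $W_0=0$. Given $\mathcal G$, the sequence $(2a\bar y_i-y_i)_{i\le m}$ has the same law as $(y_i)_{i\le m}$, by symmetry. The triangle inequality then gives

$$\mathrm E\Big(\Big\|\sum_i\bar y_i\Big\|\ \Big|\ \mathcal G\Big)\le W_m/a\le1.$$

On the event $\{S^*>2u,\ x^*\vee W\le a\}$ we have

$$\Big\|\sum_i\bar x_i\Big\|=a^{-1}\|S_{\tau'}-S_\tau\|>a^{-1}(u-a)=r.$$

Conditioning on $\{\tau=j\}$ does not change the conditional laws of $\bar x_i$ for $i>j$. We apply Corollary 1 under each of these conditional probabilities and sum over $j$. This gives

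$$\mathrm P(S^*>2u)\le2^{-q-1}\mathrm P(S^*>u)+\mathrm P\big((r+1)(x^*\vee W)>u\big).$$

Integrating against $qu^{q-1}du$ and using (2.4), we find

$$\|S\|_q\le20(r+1)\|S'\|_q\le C(Ld^{1/3}+q)\|S'\|_q.$$

*Step* 2. Let $\{x_i\}$ be arbitrary. By (1.1), $\{x_i-y_i\}$ is conditionally symmetric relative to $\{\mathcal F_i'\}$. Its decoupled sum has the law of $S'-S''$, where $S''$ is a copy of $S'$ that is conditionally independent of it given $\mathcal G$. By Step 1,

$$\|S\|_q\le\|S'\|_q+\|S-S'\|_q\le C(Ld^{1/3}+q)\|S'\|_q.$$

This proves (2.1) for $q\le2d^{1/3}$.

*Step* 3. For larger $q$ we combine two published results. Latała and Nayar ([18], Theorem 1) show that for every random vector $\xi$ in $\mathbb R^d$ and $q\ge2$,

$$\|\xi\|_q\le2\sqrt e\,\sqrt{1+d/q}\ \sup_{\|t\|_*\le1}\|t(\xi)\|_q.$$

Hitczenko [14] shows that for real adapted sequences (2.1) holds with an absolute constant, for all $q\ge1$. Applying the latter to $\{t(x_i)\}$ gives $\|S\|_q\le C\sqrt{1+d/q}\,\|S'\|_q$. For $q>2d^{1/3}$ the constant is at most $Cd^{1/3}$. ∎

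Theorem 1 B follows from Theorem 1 A and the next lemma, applied with $F=\lambda\|\cdot\|^q$ and $G=D^qF$. The lemma is an application of the variational formula for the relative entropy $\mathrm{KL}$.

LEMMA 1. – *Let $F,G\ge0$ be Borel functions on $\mathbb R^d$ such that $\mathrm EF(S)\le\mathrm EG(S')$ for all adapted sequences on all filtered probability spaces. Then, for all such sequences,*

$$\mathrm Ee^{F(S)}\le\sqrt{\mathrm Ee^{2G(S')}}.$$

*Proof.* – By monotone convergence we may assume that $F$ is bounded. Let $\mathrm Q$ be the probability on $\mathcal F_n$ with density proportional to $e^{F(S)}$, and let $\ell_i$ be its density on $\mathcal F_i$. Let $\mu_i$ be the conditional law of $x_i$ given $\mathcal F_{i-1}$ under $\mathrm Q$. Then

$$\frac{d\mu_i}{d\nu_i}(x_i)=\mathrm E\big(\ell_i/\ell_{i-1}\mid\mathcal F_{i-1},x_i\big).$$

By Jensen's inequality,

$$\sum_i\mathrm E_{\mathrm Q}\,\mathrm{KL}(\mu_i|\nu_i)\le\sum_i\mathrm E_{\mathrm Q}\log(\ell_i/\ell_{i-1})\le\mathrm{KL}(\mathrm Q|\mathrm P).$$

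Extend $\mathrm P$ and $\mathrm Q$ to measures $\tilde{\mathrm P}$ and $\tilde{\mathrm Q}$ by giving $(y_i)$ the conditional laws $\bigotimes\nu_i$ and $\bigotimes\mu_i$ respectively. The chain rule and the last display give $\mathrm{KL}(\tilde{\mathrm Q}|\tilde{\mathrm P})\le2\,\mathrm{KL}(\mathrm Q|\mathrm P)$. Using the hypothesis under $\mathrm Q$, we obtain

$$\log\mathrm Ee^{F(S)}=\mathrm E_{\mathrm Q}F(S)-\mathrm{KL}(\mathrm Q|\mathrm P)\le\mathrm E_{\tilde{\mathrm Q}}G(S')-\tfrac12\mathrm{KL}(\tilde{\mathrm Q}|\tilde{\mathrm P})\le\tfrac12\log\mathrm Ee^{2G(S')}.\qquad∎$$

Sub-Gaussian tails pass from the decoupled sum to the original one.

COROLLARY 2. – *If $\mathrm P(\|S'\|>u)\le Ke^{-u^2}$ for all $u>0$, then for all $u>0$,*

$$\mathrm P(\|S\|>2Du)\le\sqrt{1+K}\,e^{-u^2}.$$

*Proof.* – The hypothesis gives $\mathrm E\exp(\|S'\|^2/2)\le1+K$. Use (2.2) with $q=2$ and $\lambda=1/(4D^2)$, followed by Markov's inequality. ∎

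COROLLARY 3. – *Let $\mathcal C$ be a bounded family of real functions on a finite population, spanning a space of dimension at most $d$. For every sequential design as in Example* 2,

$$\mathrm E\sup_{f\in\mathcal C}\Big|\sum_{i=1}^nf(u_i)\Big|\le D\;\mathrm E\sup_{f\in\mathcal C}\Big|\sum_{i=1}^nf(u_i')\Big|.$$

*Proof.* – The supremum over $\mathcal C$ defines a norm on the dual of the span of $\mathcal C$. Apply (2.1) to the evaluation functionals at $u_1,\dots,u_n$. ∎

## 3. A MATRIX-VALUED GENERATING FUNCTION

In this section we prove Theorem 2. Fix a finite non-empty subset $T$ of the dual unit ball. For $z\in\mathbb R^d$, let $\hat z\in\mathbb R^T$ be the function $t\mapsto t(z)$. Matrices are real and indexed by $T$, and $\preceq$ is the usual order on symmetric matrices. For positive definite $A,B$ and $f\in\mathbb R^T$, put

$$|f|_A=\langle f,A^{-1}f\rangle^{1/2},\qquad Z(A,B)=\operatorname{tr}\big[(B^{-1/2}AB^{-1/2})^L\big].$$

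Thus $Z(A,B)$ is the sum of the $L$-th powers of the eigenvalues of $B^{-1}A$. In particular $A\preceq Z(A,B)^{1/L}B$. The Cauchy–Schwarz inequality gives $1\le A(t,t)|\mathbf 1|_A^2$, where $\mathbf 1$ is the constant function. Hence

$$-\log B(t,t)\le L^{-1}\log Z(A,B)+2\log|\mathbf 1|_A,\qquad t\in T.\tag{3.1}$$

We shall construct random pairs $(A_i,B_i)$ for which each term of (3.1) can be estimated. The left side will grow with $t(S)$, the quantity $Z$ will be a supermartingale, and the last term will be controlled by the decoupled sum.

The first lemma provides the initial pair. It is the only place where the dimension is used.

LEMMA 2. – *There are positive definite matrices $A_0,B_0$ such that $Z(A_0,B_0)\le1$, $B_0(t,t)\le1$ for all $t\in T$, and*

$$\log|e^{\hat z}|_{A_0}\le\Lambda(\|z\|)\qquad\text{for all }z\in\mathbb R^d.$$

*Proof.* – For $j\ge0$, let $\mathcal P_j\subset\mathbb R^T$ consist of the restrictions to $T$ of the homogeneous polynomials of degree $j$. Its dimension $m_j$ is at most $\binom{d+j-1}j$. Therefore

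$$m_j^{1/L}\le d^{j/L}\le e^j,\qquad m_j\le\frac{(d+j)^j}{j!}\le\frac{(2d)^j}{j!}+(2e)^j.\tag{3.2}$$

By John's theorem there is a Euclidean norm $|\cdot|_j$ on $\mathcal P_j$ with

$$\max_T|f|\le|f|_j\le\sqrt{m_j}\,\max_T|f|.$$

Let $K_j=\sum_kf_kf_k^{\mathsf T}$, where $(f_k)$ is an orthonormal basis for this norm. Then $K_j$ has range $\mathcal P_j$, its diagonal entries are at most $1$, and $ff^{\mathsf T}\preceq|f|_j^2K_j$ for $f\in\mathcal P_j$. Define

$$B_0=\sum_{j\ge0}2^{-j-1}K_j,\qquad A_0=\sum_{j\ge0}4^{-j-1}e^{-j}K_j.$$

Both matrices are positive definite, since every function on $T$ is the restriction of a polynomial. Clearly $B_0(t,t)\le1$.

The matrix $B_0^{-1/2}K_jB_0^{-1/2}$ has rank $m_j$ and operator norm at most $2^{j+1}$. By (3.2), its Schatten $L$-norm is at most $2^{j+1}e^j$. The triangle inequality for that norm gives $Z(A_0,B_0)^{1/L}\le\sum_j2^{-j-1}=1$.

For $f\in\mathcal P_j$ we have $ff^{\mathsf T}\preceq4^{j+1}e^j|f|_j^2A_0$, that is,

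$$|f|_{A_0}\le2(2\sqrt e)^j|f|_j.$$

Put $u=\|z\|$ and expand $e^{\hat z}$ in its power series. By (3.2),

$$|e^{\hat z}|_{A_0}\le2\sum_j\frac{(2\sqrt e\,u)^j\sqrt{m_j}}{j!}\le2\sum_j\frac{(8edu^2)^{j/2}}{(j!)^{3/2}}+2\exp(2\sqrt2\,eu).$$

Since $\sum a_j^{3/2}\le(\sum a_j)^{3/2}$ for $a_j\ge0$, the last series is at most $\exp\big(\frac32(8edu^2)^{1/3}\big)$. Finally, $\log4<2$, $\frac32(8e)^{1/3}<5$ and $2\sqrt2\,e<8$. ∎

We next describe the update driven by the decoupled sequence. The *geometric mean* of two positive definite matrices is

$$A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}.$$

It is symmetric in $A$ and $B$ and increasing in each argument. It satisfies $(A\#B)^{-1}=A^{-1}\#B^{-1}$, and $X(A\#B)X^{\mathsf T}=(XAX^{\mathsf T})\#(XBX^{\mathsf T})$ for invertible $X$ ([5], Chapter 4). The definition and the Cauchy–Schwarz inequality give

$$\langle f,(A\#B)f\rangle\le\langle f,Af\rangle^{1/2}\langle f,Bf\rangle^{1/2}.\tag{3.3}$$

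Let $\Theta_z$ be the diagonal matrix with entries $e^{-t(z)/2}$. Define

$$\Gamma_zA=(\Theta_zA\Theta_z)\#(\Theta_z^{-1}A\Theta_z^{-1}),\qquad \gamma_B(z,t)=\frac{(\Gamma_zB)(t,t)}{B(t,t)}.$$

Then $\Gamma_{-z}=\Gamma_z$, and (3.3) shows that $0<\gamma_B(z,t)\le1$.

LEMMA 3. – *For all positive definite $A,B$, all $z\in\mathbb R^d$ and all $f\in\mathbb R^T$,*

$$|f|_{\Gamma_zA}^2\le|e^{\hat z/2}f|_A\;|e^{-\hat z/2}f|_A,\tag{3.4}$$

$$Z(\Gamma_zA,\Gamma_zB)\le Z(A,B).\tag{3.5}$$

*Proof.* – Inequality (3.4) is (3.3) applied to the inverses of $\Theta_zA\Theta_z$ and $\Theta_z^{-1}A\Theta_z^{-1}$.

The map $\Gamma_z$ is increasing and positively homogeneous, so $A\preceq aB$ implies $\Gamma_zA\preceq a\Gamma_zB$. Thus the largest eigenvalue of $(\Gamma_zB)^{-1}\Gamma_zA$ is at most that of $B^{-1}A$.

Exterior powers respect products, inverses and square roots. The same argument therefore applies to $\wedge^kA$, $\wedge^kB$ and $\wedge^k\Theta_z$. It shows that, for every $k$, the product of the $k$ largest eigenvalues does not increase. Such weak log-majorization implies the corresponding inequality for sums of $L$-th powers ([4], Chapter II), which is (3.5). ∎

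The second update is driven by the original sequence. It lowers $\log B(t,t)$ in proportion to $t(z)$, for all $t$ at once. The error has two parts: a variance term, and a term that the first update will absorb. Put $\theta=1/300$.

LEMMA 4. – *Let $B$ be positive definite, and let $\nu$ be a probability on the unit ball of $\|\cdot\|$ with mean zero. There are positive definite matrices $B^z$, for $\|z\|\le1$, such that for every positive definite $A$,*

$$\int Z(A,B^z)\,\nu(dz)\le Z(A,B),\tag{3.6}$$

*and for all $t\in T$ and $\|z\|\le1$,*

$$L\log\frac{B^z(t,t)}{B(t,t)}\le-\theta\,t(z)+\int\big\{t(w)^2+1-\gamma_B(w,t)\big\}\,\nu(dw).\tag{3.7}$$

*Proof.* – Using the functional calculus, define the symmetric matrices

$$R_z=(B^{-1/2}\Theta_z^2B\Theta_z^2B^{-1/2})^{1/2},\qquad V_z=I-\min(R_z,2),$$

$$U_z=V_z^2+V_{-z}^2,\qquad H_z=V_z+4U_z.$$

We have $-I\preceq V_z\preceq I$ and $0\preceq U_z\preceq2I$. Consequently

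$$-I\preceq H_z\preceq9I,\qquad H_z^2\preceq2V_z^2+32U_z^2\preceq66\,U_z.\tag{3.8}$$

Put

$$\bar H=\int H_w\,\nu(dw),\qquad M_z=I+\theta(H_z-\bar H),\qquad B^z=B^{1/2}M_z^{-1/L}B^{1/2}.$$

The spectrum of $M_z$ lies in $[\frac12,\frac32]$, and $\int M_z\,\nu(dz)=I$.

*Proof of* (3.6). The Araki–Lieb–Thirring inequality [2] states that

$$\operatorname{tr}\big[(X^{1/2}YX^{1/2})^p\big]\le\operatorname{tr}(X^pY^p)\qquad(X,Y\succeq0,\ p\ge1).$$

Take $X=B^{-1/2}AB^{-1/2}$, $Y=M_z^{1/L}$ and $p=L$. The matrix $(B^z)^{-1}A$ is similar to $X^{1/2}YX^{1/2}$. Hence $Z(A,B^z)\le\operatorname{tr}(X^LM_z)$, and integration in $z$ gives (3.6).

*Proof of* (3.7). Fix $t$. For a symmetric matrix $X$ write

$$[X]=(B^{1/2}XB^{1/2})(t,t)\big/B(t,t).$$

This is the quadratic form of $X$ at a unit vector. It is therefore linear and increasing in $X$, and $[X]^2\le[X^2]$.

For a given $z$ in the unit ball, put

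$$u=t(z)\in[-1,1],\qquad\gamma=\gamma_B(z,t),\qquad\Delta_z=u^2+1-\gamma.$$

Note that $\Delta_{-z}=\Delta_z$. By the congruence property of the geometric mean,

$$B^{1/2}R_zB^{1/2}=B\#(\Theta_z^2B\Theta_z^2)=\Theta_z(\Gamma_zB)\Theta_z.$$

Together with the definition of $R_z$, this gives the two identities on which the proof rests:

$$[R_z]=e^{-u}\gamma,\qquad[R_z^2]=e^{-2u}.$$

It follows that

$$[V_z^2]\le[(R_z-I)^2]=(1-e^{-u})^2+2e^{-u}(1-\gamma)\le6\Delta_z.$$

Next, $I-R_z\preceq V_z\preceq I-R_z+(R_z-I)^2$, and $[I-R_z]=1-e^{-u}+e^{-u}(1-\gamma)$. Hence

$$u-u^2\le1-e^{-u}\le[V_z]\le u+9\Delta_z.\tag{3.9}$$

Apply the lower bound in (3.9) to whichever of $z$ and $-z$ makes $t$ non-negative. This gives $[U_z]\ge(1-e^{-|u|})^2$, and so

$$u^2/3\le[U_z]\le12\Delta_z.\tag{3.10}$$

From (3.9) and (3.10) we obtain

$$[H_z]-[U_z]\ge t(z),\qquad[H_z]+[U_z]\le t(z)+69\Delta_z.\tag{3.11}$$

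For $|v|\le\frac12$, concavity of $s\mapsto s^{1/L}$ gives

$$(1+v)^{-1/L}\le1+L^{-1}\big((1+v)^{-1}-1\big)\le1+L^{-1}(-v+2v^2).$$

Also, $\bar H^2\preceq\int H_w^2\,\nu(dw)$. By (3.8) and the inequality $264\,\theta\le1$,

$$2\theta(H_z-\bar H)^2\preceq4\theta(H_z^2+\bar H^2)\preceq U_z+\int U_w\,\nu(dw).$$

Combining the last two displays with (3.11), we get

$$\begin{aligned}
L\log[M_z^{-1/L}]&\le\theta\Big\{-[H_z]+[U_z]+\int\big([H_w]+[U_w]\big)\,\nu(dw)\Big\}\\
&\le-\theta\,t(z)+\theta\int\big(t(w)+69\Delta_w\big)\,\nu(dw).
\end{aligned}$$

The left side is the left side of (3.7). Since $\nu$ has mean zero and $69\,\theta\le1$, the lemma follows. ∎

*Proof of Theorem* 2. – Let $\delta_1,\dots,\delta_n$ be independent, uniform on $\{0,1\}$, and independent of everything else. Start from the pair of Lemma 2 and define

$$(A_i,B_i)=\begin{cases}(A_{i-1},\ B_{i-1}^{\,x_i})&\text{if }\delta_i=0,\\[2pt](\Gamma_{y_i}A_{i-1},\ \Gamma_{y_i}B_{i-1})&\text{if }\delta_i=1.\end{cases}$$

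In the first case Lemma 4 is used with $\nu=\nu_i$. The coin tosses ensure that the effects of the two updates are compared at the same matrix $B_{i-1}$.

The explicit formulas show that $(A_i,B_i)$ is measurable with respect to $\mathcal H_i=\sigma(\mathcal F_i',\delta_1,\dots,\delta_i)$. They also show that these matrices stay in a non-random compact set of positive definite matrices. All the expectations below are therefore finite. We estimate the three terms of (3.1) in turn.

*The trace.* Put $Z_i=Z(A_i,B_i)$. By (1.1), the conditional law of $x_i$ given $\mathcal H_{i-1}$ and $\delta_i$ is $\nu_i$. By (3.5) and (3.6), $\{Z_i\}$ is a supermartingale. Thus

$$\mathrm EZ_n\le1.\tag{3.12}$$

*The diagonal.* Given $\mathcal G$ and $\mathcal H_{i-1}$, the objects $x_i$, $\nu_i$ and $B_{i-1}$ are fixed, while $\delta_i$ and $y_i$ are independent and $y_i$ has law $\nu_i$. Fix $t\in T$ and write $\gamma(w)=\gamma_{B_{i-1}}(w,t)$. By (3.7),

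$$\begin{aligned}
\mathrm E\Big(\log\frac{B_i(t,t)}{B_{i-1}(t,t)}\ \Big|\ \mathcal G,\mathcal H_{i-1}\Big)
&\le\frac1{2L}\Big(-\theta\,t(x_i)+\int t(w)^2\,\nu_i(dw)\Big)\\
&\quad+\frac12\int\Big(\frac{1-\gamma(w)}L+\log\gamma(w)\Big)\nu_i(dw).
\end{aligned}$$

The last integrand is non-positive, because $0<\gamma\le1$ and $L\ge1$. Summing over $i$ and using $B_0(t,t)\le1$, we find

$$\mathrm E\big(-\log B_n(t,t)\mid\mathcal G\big)\ge\frac{\theta\,t(S)-\sigma^2}{2L}.\tag{3.13}$$

*The Hilbert norm.* Let $\{\varepsilon_i\}$ be independent symmetric signs, independent of everything else. For $f\ne0$, inequality (3.4) gives

$$\log|f|_{A_i}\le\mathrm E_{\varepsilon_i}\log\big|e^{\varepsilon_i\delta_i\hat y_i/2}f\big|_{A_{i-1}},$$

with equality when $\delta_i=0$. We iterate from $i=n$ down to $i=1$, starting with $f=\mathbf 1$, and apply Lemma 2:

$$\log|\mathbf 1|_{A_n}\le\mathrm E_\varepsilon\,\Lambda\Big(\frac12\Big\|\sum_i\varepsilon_i\delta_iy_i\Big\|\Big).$$

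Given $\mathcal G$, the $y_i$ are independent and centered. By Jensen's inequality, their sum over any fixed set of indices has conditional expected norm at most $W$. For fixed $\varepsilon$ and $\delta$, the vector $\sum\varepsilon_i\delta_iy_i$ is the difference of two such sums. Since $\Lambda$ is increasing and concave,

$$\mathrm E\big(\log|\mathbf 1|_{A_n}\mid\mathcal G\big)\le\Lambda(W).\tag{3.14}$$

Now apply (3.1) to $(A_n,B_n)$ and take conditional expectations given $\mathcal G$. By (3.13), (3.14) and Jensen's inequality, almost surely, for every $t\in T$,

$$\frac\theta2\,t(S)-\frac{\sigma^2}2-2L\Lambda(W)\le\log\mathrm E(Z_n\mid\mathcal G).$$

The right side does not depend on $t$. Taking the maximum over $T$, exponentiating and using (3.12), we get

$$\mathrm E\exp\Big\{\frac1{600}\max_{t\in T}t(S)-\frac{\sigma^2}2-2L\Lambda(W)\Big\}\le1.$$

Let $T$ increase to a countable dense subset of the dual unit ball. Monotone convergence gives (2.3). ∎

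## 4. A SAMPLING DESIGN THAT ATTAINS THE EXPONENT

Call a norm *monotone* if it is a non-decreasing function of the absolute values of the coordinates.

THEOREM 3. – *Let $n\ge2$ and $d\ge n^2\lceil n\log n\rceil$. There are a monotone norm on $\mathbb R^d$, a finite population whose units carry vectors in $\{0,1\}^d$, and a sequential design that draws $n$ units without replacement, such that*

$$\|S\|=n\quad\text{always},\qquad\mathrm E\exp\|S'\|\le e^6.$$

*Consequently, any constant $D$ for which* (2.1) *or* (2.2) *holds, for a given $q$ and for all norms and sequences in $\mathbb R^d$, satisfies*

$$D\ge\frac cq\Big(\frac d{\log(ed)}\Big)^{1/3}.\tag{4.1}$$

*Proof.* – Put $m=\lceil n\log n\rceil$ and $[n]=\{1,\dots,n\}$. Index $n^2m$ of the coordinates by $[n]\times[m]\times[n]$, and write $e_{(i,k,j)}$ for the corresponding basis vectors.

The population consists of the words $s$ in the alphabet $[n]$ with length $1\le|s|\le n$. Give each word labels $h_1(s),\dots,h_m(s)\in[n]$, to be chosen below, and let it carry the vector

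$$v_s=\sum_{k=1}^me_{(|s|,\,k,\,h_k(s))}.$$

For $\eta\in[n]^n$, let $\eta|i$ be its initial segment of length $i$, and put $t_\eta=\sum_{i=1}^nv_{\eta|i}$. Writing $|z|$ for the vector of absolute values of the coordinates of $z$, define

$$\|z\|=\frac1m\max\Big\{\|z\|_{l_\infty},\ \max_{\eta\in[n]^n}\langle t_\eta,|z|\rangle\Big\}.$$

This is a monotone norm.

The design starts from the empty word and at each stage draws, uniformly, a one-letter extension of the word drawn last. No unit is drawn twice. Let $\omega$ and $\xi$ be independent and uniform on $[n]^n$. The sample and the conditionally independent sample can be written as

$$u_i=\omega|i,\qquad u_i'=(\omega_1,\dots,\omega_{i-1},\xi_i).$$

The sum $S=t_\omega$ is a zero-one vector with $nm$ ones, and every $t_\eta$ is a zero-one vector. Hence $\|S\|=n$.

For the decoupled sum we have

$$\langle t_\eta,S'\rangle=m\,\#\{i:\eta|i=u_i'\}+N_\eta,$$

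where $N_\eta$ counts the pairs $(i,k)$ with $\eta|i\ne u_i'$ and $h_k(\eta|i)=h_k(u_i')$. If $\eta|i=u_i'$ and $\eta|j=u_j'$ with $i<j$, then $\xi_i=\eta_i=\omega_i$. Thus, with $J=\#\{i:\xi_i=\omega_i\}$,

$$\|S'\|\le1+J+\frac1m\max_\eta N_\eta.\tag{4.2}$$

The variable $J$ is binomial with parameters $n$ and $1/n$, so $\mathrm Ee^J\le e^{e-1}$.

Now choose all labels independently and uniformly. For fixed $\omega,\xi,\eta$, the variable $N_\eta$ is binomial with at most $nm$ trials and success probability $1/n$. Therefore

$$\mathrm E_h\exp\big(\max_\eta N_\eta\big)\le n^ne^{(e-1)m}\le e^{em}.$$

By Jensen's inequality, $\mathrm E_h\exp(m^{-1}\max_\eta N_\eta)\le e^e$. From (4.2) we get

$$\mathrm E_h\mathrm E\exp\|S'\|\le e^{1+(e-1)+e}<e^6.$$

Some choice of labels therefore has the required property.

For this choice, $\mathrm P(\|S'\|>6+u)\le e^{-u}$, whence $\|S'\|_q\le6+q$. So (2.1) requires $D\ge n/(6+q)$. The variables are bounded, so letting $\lambda\to0$ in (2.2) gives the same requirement. Taking the largest admissible $n$ proves (4.1) for $d\ge8$. For smaller $d$, a deterministic sequence shows that $D\ge1$, which suffices. ∎

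*Remark* 1. – The same example settles the joint dependence on the dimension and the number of summands. Suppose that $\|S'\|_q<\infty$, and let $b_i$ be the mean of $\nu_i$. Conditional Jensen inequalities give

$$\Big\|\sum_ib_i\Big\|_q\le\|S'\|_q,\qquad\|x_i-b_i\|_q=\|y_i-b_i\|_q\le2\|S'\|_q.$$

Hence (2.1) also holds with the constant $2n+1$. For fixed $q$, the best constant for $n$ summands in $\mathbb R^d$ is therefore of order $\min(n,d^{1/3})$, up to powers of $\log(ed)$.

*Remark* 2. – For fixed $q$, our upper and lower bounds differ by a factor of order $(\log d)^{4/3}$. We have not determined the correct power of the logarithm, nor the best constant when $q$ grows with $d$.
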